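\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grp}{\mathrm{group}}

\begin{document}

\title{One Wait per Player: A Short Proof of the Regret Bound for Buying-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buying-UCB is a federated bandit algorithm, due to Pavamana and Singh, in which $M$ players can purchase each other's observations at price $B$. Their main theorem bounds the group pulling regret by a quantity of order $\min\{M,B+1\}\log T$. We give a short, self-contained proof. It rests on one observation: once the group has sampled a sub-optimal arm often enough, a single opportunity to buy that arm leaves a player with enough samples for good. The confidence sets therefore enter the analysis only through one waiting time per player. The proof covers the full parameter range of the original theorem and improves its constants. It also avoids a step of the original argument in which Hoeffding's inequality is applied to a data-dependent number of samples.
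\end{abstract}

\section{Introduction}

Players who face the same multi-armed bandit can divide the cost of exploration by pooling their observations. Pavamana and Singh \cite{PS} study a model in which a server sells the pooled data. In their algorithm, Buying-UCB, a player buys the data on an arm when two conditions hold: the arm lies in the player's confidence set, and the purchase would multiply the player's sample count by at least $B+1$.

If only the second condition were imposed, every player would always hold at least a $1/(B+1)$ fraction of the group's samples, which explains the factor $B+1$ in the regret. The difficulty is that a sub-optimal arm can drop out of a confidence set. We show that almost all such exclusions can be ignored. For each player, the only one that matters is the one in progress when the group's sample count crosses a fixed threshold.

\subsection{Related Work}

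The only earlier proof of the bound that we know is that of \cite[Theorem~1]{PS}. Following Wang et al.\ \cite{Wang}, it labels every decision Type-I or Type-II, according to whether the confidence intervals of all arms cover their means. It then splits the pulls into three classes and treats buyers and non-buyers in turn. We keep two of its ideas: property (P1) below, and the use of a player's own pulls to obtain the factor $M$. Separating pulls by a sample-count threshold goes back to Auer et al.\ \cite{Auer}.

Other work on cooperative bandits deals explicitly with random sample counts. Landgren et al.\ \cite{Landgren} combine exponential moment bounds with a union bound over ranges of the count, a standard device known as peeling. Madhushani and Leonard \cite{ML} charge missed communication about an arm to deviations of that arm and the optimal arm. We use both ideas, along with the stack-of-rewards construction \cite{LS} and the supermartingale method surveyed in \cite{Howard}. Our additions are the reduction to one waiting time and a truncation of Hoeffding's supermartingale that lets us evaluate it just before the wait ends.

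\paragraph{Our Contributions}
\begin{enumerate}
\item We replace the Type-I/Type-II classification, its three supporting lemmas and the ensuing case analysis by one deterministic inequality (Lemma~\ref{lem:count}), proved in a few lines.
\item We bound the two random terms in that inequality in a way that is valid under adaptive sampling. This repairs the concentration step of \cite{PS}; see Remark~\ref{rem:compare}.
\item We recover \cite[Theorem~1]{PS} in full. Our additive term depends on neither the number of arms nor the confidence parameter $\alpha$, and the endpoint $\alpha=1/\sqrt2$ is allowed.
\end{enumerate}

\paragraph{Organization of the Paper}
Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:regret} states the results and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{System Model}
\label{sec:model}

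There are $M\ge1$ players, $N\ge2$ arms and $T>N$ rounds. Each player pulls one arm per round. Each pull of arm $k$ returns an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_k$. (Independence and the unit range are implicit in \cite{PS}, through its use of Hoeffding's inequality.) Fix an optimal arm $*$ and put $\Delta_k=\mu_*-\mu_k$. Every reward is uploaded to the server, and each purchase from the server costs $B\ge0$. Write
\[
\beta=\min\{M,B+1\}.
\]

Let $n_{p,k}(t)$ count the pulls of arm $k$ by player $p$ before round $t$, and let $n_k^{\grp}(t)=\sum_p n_{p,k}(t)$. The group pulling regret $R^{\mathrm{pull}}_{\grp}(T)$ is $MT\mu_*$ minus the sum of all rewards. The buying cost $R_p^{\mathrm{buy}}(T)$ is $B$ times the number of purchases by $p$. The total group regret is $R_{\grp}(T)=R^{\mathrm{pull}}_{\grp}(T)+\sum_pR_p^{\mathrm{buy}}(T)$.

\section{The Buying-UCB Algorithm}
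\label{sec:alg}

Rounds $1,\dots,N$ are used by every player to sample each arm once, without buying. In each later round a player first makes its purchases and then pulls an arm. Let $N_{p,k}(t)$ and $N^+_{p,k}(t)$ be the numbers of samples of arm $k$, own or bought, that $p$ holds before and after the purchases of round $t$. Let $\hat\mu_{p,k}(t)$ be the mean of the latter samples, and put
\[
c_{p,k}(t)=\sqrt{(\log t)/N^+_{p,k}(t)}.
\]

\subsection{Arm Pulling Decisions}

In round $t>N$, player $p$ pulls an arm that maximizes
\[
\mathrm{UCB}_{p,k}(t)=\hat\mu_{p,k}(t)+\sqrt2\,c_{p,k}(t).
\]

\subsection{The Buying Decision}

The confidence set $\mathcal C_{p,N}$ contains all arms. For $t>N$, arm $k$ belongs to $\mathcal C_{p,t}$ when
\begin{equation}
\label{eq:set}
\hat\mu_{p,k}(t)-\alpha c_{p,k}(t)
<\max_{a\ne k}\bigl(\hat\mu_{p,a}(t)+\alpha c_{p,a}(t)\bigr).
\end{equation}
In round $t>N$, player $p$ buys arm $k$ exactly when
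\begin{equation}
\label{eq:buy}
k\in\mathcal C_{p,t-1}
\quad\text{and}\quad
n_k^{\grp}(t)\ge(B+1)N_{p,k}(t).
\end{equation}
The inequality is the test of \cite{PS} with $N_{p,k}(t)$ added to both sides. After buying, $p$ holds all $n_k^{\grp}(t)$ samples from the earlier rounds. Two properties are immediate.
\begin{itemize}
\item[(P1)] If $k\in\mathcal C_{p,t-1}$, then $N^+_{p,k}(t)\ge n_k^{\grp}(t)/(B+1)$.
\item[(P2)] A purchase leaves the buyer with at least $M$ samples of the arm. If $B+1\le M$, then every player buys every arm in round $N+1$.
\end{itemize}

\section{Regret Analysis}
\label{sec:regret}

\subsection{Group Pulling Regret}

Fix an arm $k$ with $\Delta=\Delta_k>0$ and a threshold $\ell>0$. A pull of $k$ by $p$ in round $t$ is \emph{informed} if $N^+_{p,k}(t)>\ell$. Let $I_p$ be the number of informed pulls by $p$.

If $B+1\le M$, define
\begin{align*}
\sigma&=\min\{t\in[N,T]: n_k^{\grp}(t+1)>\beta\ell\},\\
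\rho_p&=\min\{t\in[\sigma,T]: k\in\mathcal C_{p,t}\},
\end{align*}
where an empty minimum equals $T$. The \emph{wait} of player $p$ is $D_p=\rho_p-\sigma$. If $B+1>M$, set $D_p=0$.

\begin{lemma}
\label{lem:count}
On every sample path,
\[
n_k^{\grp}(T+1)\le\beta\ell+M+\sum_{p=1}^M(I_p+D_p).
\]
\end{lemma}

\begin{lemma}
\label{lem:informed}
If $\ell=9\log T/(2\Delta^2)$, then $\E[I_p]\le4/3$.
\end{lemma}

\begin{lemma}
\label{lem:wait}
If $\alpha\ge1/\sqrt2$, then $\E[D_p]\le\dfrac{7\log T}{2M\Delta^2}+\dfrac73$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:count}--\ref{app:wait}.

\begin{theorem}
\label{thm:main}
For all $B\ge0$ and $\alpha\ge1/\sqrt2$,
\[
\E\bigl[R^{\mathrm{pull}}_{\grp}(T)\bigr]
\le\sum_{k:\Delta_k>0}\Delta_k
\left[\frac{(9\beta+7)\log T}{2\Delta_k^2}+\frac{14M}{3}\right].
\]
For $\alpha>1/\sqrt2$ the bracket is at most
\begin{equation}
\label{eq:original}
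\beta\left(\frac{8\log T}{\Delta_k^2}+2\right)
+\frac{4MN\alpha^2}{2\alpha^2-1}+\frac{2M}{3},
\end{equation}
which gives the bound of \cite[Theorem~1]{PS}.
\end{theorem}

\begin{proof}
The three lemmas bound $\E[n_k^{\grp}(T+1)]$ by the bracket, and each pull of $k$ costs $\Delta_k$ in expectation. For \eqref{eq:original}, note that $(9\beta+7)/2\le8\beta$ and $4N\alpha^2/(2\alpha^2-1)>2N\ge4$.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
\label{rem:compare}
The proof in \cite{PS} cites Hoeffding's inequality for the claim that $\hat\mu_{p,a}(t)$ errs by $\gamma c_{p,a}(t)$ in a given direction with probability at most $t^{-2\gamma^2}$, for $\gamma=\alpha$ and $\gamma=\sqrt2$. If that claim were available, our whole proof of \eqref{eq:original} would be Lemma~\ref{lem:count} with $\ell=8\log T/\Delta^2$ and the two sums
\[
\E[I_p]\le\sum_{t\ge3}2t^{-4},\qquad
\E[D_p]\le\sum_{t\ge3}2t^{-2\alpha^2}.
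\]
However, $N^+_{p,a}(t)$ depends on the rewards, and Hoeffding's inequality does not extend to such sample sizes. For example, for any $c$, the running mean of fair coin flips almost surely exceeds $1/2+c/\sqrt n$ at some $n$. We therefore do not use the claim. The supermartingales in the appendices serve only to replace it.
\end{remark}

\subsection{Buying Cost and Total Regret}

Theorems~2 and~3 in the main text of \cite{PS} now follow by the geometric-growth argument given there, which Appendix~\ref{app:buy} recalls. Let $MU_k$ be the bracket in Theorem~\ref{thm:main}. This $U_k$ is at most the quantity $U_k(T)$ of \cite{PS}.

\begin{theorem}
\label{thm:buy}
Let $B>0$ and $\alpha\ge1/\sqrt2$, and suppose that the optimal arm is unique. Then
\[
\E\bigl[R_p^{\mathrm{buy}}(T)\bigr]
\le BN+B\,\frac{\log T+\sum_{k\ne*}\log U_k}{\log(1+B)}.
\]
Hence $\E[R_{\grp}(T)]=O(N\beta\log T+MB\log T)$ as $T\to\infty$, with a constant depending on $B$ and the gaps.
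\end{theorem}

\section{Conclusion and Future Work}
\label{sec:concl}

The regret bound for Buying-UCB reduces to one counting inequality, in which the confidence sets cost each player a single wait. That inequality does not say how the first $\beta\ell$ pulls of an arm are divided among the players. Answering this would address the question of individual regret raised in \cite{PS}.

\appendices

\section{Preliminaries}
\label{app:prelim}

We use three textbook facts \cite{Hoeffding,Howard}. Hoeffding's lemma says that $\E[e^{\lambda(Z-\E Z)}]\le e^{\lambda^2/8}$ for $Z\in[0,1]$. For a nonnegative supermartingale $(L_j)_{j\ge0}$, Ville's inequality says that $\Pr(\sup_jL_j\ge y)\le\E[L_0]/y$. Optional stopping says that $\E[L_\rho\mid\mathcal F_0]\le L_0$ for every bounded stopping time $\rho$.

Fix a player $p$. Draw the rewards of each arm in advance, as two independent i.i.d.\ sequences. Player $p$ reads from the \emph{private} sequence. The other players read from the \emph{pooled} sequence, in order of round and then of player index. This does not change the law of the process, and the samples held by $p$ always consist of an initial segment of each sequence.

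Let $\mathcal F_t$ be generated by all the pooled sequences in their entirety, any tie-breaking randomness, and the rewards of $p$ before round $t$. All pulls, purchases and confidence sets up to and including round $t$ are $\mathcal F_t$-measurable. In particular, $\rho_p$ is a stopping time.

The \emph{error} of a reward $Z$ is $Z-\mu_k$ for arm $k$, and $\mu_*-Z$ for arm $*$. For $a\in\{k,*\}$, let $e_a(t)$ be the mean error of the $N^+_{p,a}(t)$ samples held by $p$. For $x>0$ put
\[
\varphi_x(\xi)=\max\bigl\{\tfrac14,\ \exp(4x\xi-2x^2)\bigr\}.
\]
Let $V_i^{a,x}$ be the product of $\varphi_x$ over the first $i$ private errors of arm $a$. Let $W^{a,x}\ge1$ be the supremum, over $j\ge0$, of the product over the first $j$ pooled errors. Then, with $i=n_{p,a}(t)$ and $n=N^+_{p,a}(t)$,
\begin{equation}
\label{eq:dominate}
V_i^{a,x}W^{a,x}\ge\exp\bigl(2nx(2e_a(t)-x)\bigr).
\end{equation}

\begin{lemma}
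\label{lem:mart}
Fix $a$ and $x$, and omit them from $V$ and $W$.
\begin{itemize}
\item[(a)] For fixed $i\ge0$ and $y>0$, $\Pr(V_iW\ge y)\le1/y$.
\item[(b)] For $u>0$ and any bounded stopping time $\rho\ge2$,
\[
\E\Bigl[\bigl((V_{n_{p,a}(\rho-1)}W)^{u/(1+u)}-1\bigr)_+\Bigr]\le4u.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We first check that $\E[\varphi_x(\xi)]\le1$ for an error $\xi$. By convexity we may assume that the reward is Bernoulli, so that $\xi=d$ with probability $1-d$ and $\xi=d-1$ with probability $d$. If the floor $\frac14$ is active at neither value, use Hoeffding's lemma. If it is active at both, the claim is trivial. Otherwise it is active only at $d-1$. Using $4xd-2x^2\le2d^2$ and $e^y\le(2+y)/(2-y)$ for $y\in[0,1]$, we get
\[
\E[\varphi_x(\xi)]\le\frac d4+(1-d)\left(\frac{2+d^2}{2-d^2}\right)^2\le1.
\]
The last inequality rearranges to
\[
d\bigl[3(d^2-\tfrac12)^2+(23d^2-32d+\tfrac{45}4)\bigr]\ge0,
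\]
which holds because the quadratic has discriminant $-11$.

(a) Multiplying $V_i$ by the pooled factors one at a time gives a nonnegative supermartingale whose initial mean is at most $1$. Apply Ville's inequality.

(b) The process $V_{n_{p,a}(t)}$ is an $(\mathcal F_t)$-supermartingale that starts at $1$ and shrinks by at most a factor $4$ per round. Optional stopping gives $\E[V_{n_{p,a}(\rho-1)}\mid\mathcal F_0]\le4$. Also $W$ is $\mathcal F_0$-measurable. Put $\theta=u/(1+u)$. Integrating the tail bound (a) with $i=0$ gives $\E[W^\theta]\le1/(1-\theta)$.

Let $f(y)=\theta y$ on $[0,1]$ and $f(y)=y^\theta-(1-\theta)$ for $y\ge1$. This function is increasing, concave and at least $(y^\theta-1)_+$. By conditional Jensen and $2^\theta\le1+\theta$, the expectation in (b) is at most
\[
\E[f(4W)]\le\frac{(1+\theta)^2}{1-\theta}-(1-\theta)=4u.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}
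\label{app:count}

We must bound the number of uninformed pulls by $\beta\ell+M+\sum_pD_p$. A player keeps its own samples, so it makes at most $\ell+1$ uninformed pulls. This settles the case $B+1>M$.

Let $B+1\le M$. The first $N$ rounds contain $M$ pulls of $k$, and each later round adds at most $M$. So rounds $1,\dots,\sigma$ contain at most $\beta\ell+M$ such pulls. In rounds $\sigma+1,\dots,\rho_p$, player $p$ makes at most $D_p$ more. If $\rho_p<T$, then (P1) gives $N^+_{p,k}(\rho_p+1)>\ell$, so all later pulls of $k$ by $p$ are informed.\qed

\section{Proof of Lemma~\ref{lem:informed}}
\label{app:informed}

At an informed pull, $t>N$ and $\sqrt2\,c_{p,k}(t)<2\Delta/3$. Since $\mathrm{UCB}_{p,k}(t)\ge\mathrm{UCB}_{p,*}(t)$, either $e_k(t)\ge\Delta/3$ or $e_*(t)\ge\sqrt2\,c_{p,*}(t)$.

\medskip\noindent\textbf{Case 1: $e_k(t)\ge\Delta/3$.}
With $x=\Delta/3$, \eqref{eq:dominate} gives $V_i^{k,x}W^{k,x}\ge\exp(2\ell\Delta^2/9)=T$. Different pulls of $k$ have different values of $i=n_{p,k}(t)<T$. By Lemma~\ref{lem:mart}(a), the expected number of such pulls is at most $1$.

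\medskip\noindent\textbf{Case 2: $e_*(t)\ge v$,} where $v=\sqrt{(2\log t)/n}$ and $n=N^+_{p,*}(t)$.
Here $i=n_{p,*}(t)\in\{1,\dots,t-2\}$, and \eqref{eq:dominate} gives
\[
V_i^{*,x}W^{*,x}\ge t^{4r(2-r)},\qquad r=x/v.
\]
If $p$ has never bought arm $*$, then $n=i$, and $x=\sqrt{(2\log t)/i}$ makes the exponent $4$. Otherwise $M\le n\le Mt$ by (P2). Then take
\[
j=\bigl\lfloor\sqrt{n/M}\bigr\rfloor\in[1,\sqrt t\,],
\qquad
x=\frac{2}{3j}\sqrt{\frac{2\log t}{M}}.
\]
Now $r\in[\frac23,\frac43]$, so the exponent is at least $\frac{32}9>\frac72$. By Lemma~\ref{lem:mart}(a) and a union bound over $i$ and $j$, Case~2 occurs in round $t$ with probability at most
\[
(t-2)\bigl(t^{-4}+\sqrt t\,t^{-7/2}\bigr)\le\frac1{t(t+1)},
\]
where we used $(t-2)(t+1)^2\le t^3$. The right side sums to $1/3$ over $t\ge3$. Hence $\E[I_p]\le4/3$.\qed

\section{Proof of Lemma~\ref{lem:wait}}
\label{app:wait}

We may assume $B+1\le M$. Put
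\[
w=\sqrt{\frac{\log T}{2M\Delta^2}},
\qquad
\mathcal U=\{w,w-1,w-2,\dots\}\cap(0,\infty).
\]

Suppose $D_p>0$ and let $t=\rho_p-1$. Then $k\notin\mathcal C_{p,t}$, so $t>N$, and \eqref{eq:set} gives
\[
e_k(t)+e_*(t)\ge\Delta+\alpha c_{p,k}(t)+\alpha c_{p,*}(t).
\]
As $\alpha\ge1/\sqrt2$, some $a\in\{k,*\}$ satisfies $e_a(t)\ge v+\Delta/2$, where $v=\sqrt{(\log t)/(2n)}$ and $n=N^+_{p,a}(t)$. By (P2), $n\ge M$, so $0<v\le w\Delta$. We can therefore choose $u\in\mathcal U$ with $x=u\Delta\in[v,v+\Delta]$. For this $x$,
\begin{align*}
2nx(2e_a(t)-x)&\ge2nx(2v+\Delta-x)\ge2nv(v+\Delta)\\
&=(1+\Delta/v)\log t\ge(1+1/u)\log t.
\end{align*}
By \eqref{eq:dominate}, this means that
\[
t\le Y_{a,u}:=\bigl(V^{a,u\Delta}_{n_{p,a}(\rho_p-1)}W^{a,u\Delta}\bigr)^{u/(1+u)}.
\]
Since $\sigma\ge2$, we have $D_p\le t-1$. So on every sample path,
\[
D_p\le\sum_{a\in\{k,*\}}\sum_{u\in\mathcal U}(Y_{a,u}-1)_+.
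\]
Let $J=|\mathcal U|$. Lemma~\ref{lem:mart}(b) gives
\begin{align*}
\E[D_p]&\le8\sum_{u\in\mathcal U}u=4J(2w+1-J)\\
&\le(2w+1)^2\le7w^2+\tfrac73,
\end{align*}
where the last step is $3(w-\frac23)^2\ge0$.\qed

\begin{remark}
The pseudocode of \cite{PS} can also be read as adding the player's reward from round $t$ to its samples before $\mathcal C_{p,t}$ is formed. Under that reading the stopping time is $\rho_p+1$, and the private count in $Y_{a,u}$ is $n_{p,a}(\rho_p)$. Lemma~\ref{lem:mart}(b) with $\rho=\rho_p+1$ gives the same bound.
\end{remark}

\section{Proof of Theorem~\ref{thm:buy}}
\label{app:buy}

By (P2) and \eqref{eq:buy}, a player's $j$-th purchase of arm $a$ leaves it with at least $M(1+B)^{j-1}$ samples. It therefore buys $a$ at most
\[
1+\frac{\log\bigl(n_a^{\grp}(T+1)/M\bigr)}{\log(1+B)}
\]
times. The ratio $n_a^{\grp}(T+1)/M$ is at most $T$. For $a\ne*$ its mean is at most $U_a$, by the proof of Theorem~\ref{thm:main}. Apply Jensen's inequality, sum over the arms and multiply by $B$ to get the first claim. The second follows from Theorem~\ref{thm:main} and $\log U_a=O(\log\log T)$.\qed

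\end{document}
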